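# Power-Law Oscillations and a Critical Batch Size for Two Curvature-Adaptive Stepsize Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Several adaptive stochastic gradient methods estimate curvature from two gradients on the same batch and let the stepsize grow by a factor of up to $\beta$ per iteration. A recent distributed method of this kind was claimed to eliminate steady-state oscillations and to reach an $\mathcal O(\sigma^2/|\mathcal B|)$ error for every batch size $|\mathcal B|$. We determine how large a batch such an error bound requires. Consider a $\mu$-strongly convex objective with convex $L$-smooth sample losses, bounded gradient variance and $N$ samples per iteration, and put $\kappa=L/\mu$ and
$$\alpha=\frac{N\log\frac{\kappa}{\kappa-1}}{\log\beta}.$$
We analyze the distributed rule with exact averaging among at least three agents, and the Malitsky–Mishchenko rule with a capped first update. If $\alpha>2$, both converge linearly in mean square to an $\mathcal O(\sigma^2/N)$ error. If $\alpha<2$, the mean-square error can grow exponentially on a scalar quadratic with arbitrarily small bounded noise. For the distributed method, this growth occurs on every network. Under bounded noise, the worst-case tail exponent of the steady-state error is exactly $\alpha$, and for every batch size the iterates can be almost surely unbounded. No rule that warms up equally fast and uses the current batch only through gradient differences has a better exponent uniformly over problems and times. In contrast, estimating curvature across batches keeps every trajectory bounded under bounded noise.

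## 1 Introduction

Stepsizes computed from local curvature remove much of the tuning from gradient descent (Malitsky & Mishchenko, 2020; 2024). In the stochastic setting, it is natural to measure curvature by evaluating one batch at two consecutive iterates, because additive noise then cancels. Anonymous (n.d.) combines this estimate with gradient tracking. That paper states that the resulting distributed algorithm eliminates steady-state oscillations. Its Theorem 1 asserts a mean-square error of $\mathcal O(\gamma^t)+\mathcal O(\sigma^2/|\mathcal B|)$, with $\gamma<1$, for every batch size.

However, a batch can be nearly flat even when the objective is strongly convex. During a run of flat batches, the stepsize grows geometrically. The next batch may have a sizable gradient, and a same-batch difference does not reveal it. The outcome depends on a competition between the size $\beta^k$ of the jump after $k$ flat batches and the probability $(1-1/\kappa)^{Nk}$ of such a run. We show that this competition gives the exact worst-case exponent.

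Our contributions are as follows. Items 1–3 assume a strongly convex objective, convex smooth sample losses and bounded variance.

1. **Convergence above a critical batch size.** For $\alpha>2$, we prove linear convergence to an $\mathcal O(\sigma^2/N)$ error (Theorem 1). This covers the rule of Anonymous (n.d.) with exact averaging among at least three agents, and the Malitsky–Mishchenko rule with a capped first update. It needs no strongly convex samples, no interpolation and no upper bound on the stepsizes.
2. **A matching example.** For $\alpha<2$, a distribution on six scalar losses makes the mean-square error grow exponentially. This holds on every network, and so disproves Theorem 1 of Anonymous (n.d.). For every $\alpha$, under exact averaging, the example has almost surely unbounded iterates and a tail exponent arbitrarily close to $\alpha$ (Theorem 2).
3. **A limit on better rules.** Suppose that a rule warms up at rate $\beta$ and reads the current batch only through gradient differences. Then its tail exponent, uniformly over problems and times, is at most $\alpha$, however it uses earlier batches (Theorem 3).
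4. **A way around the limit.** Taking the gradient difference across two batches leaves the noise-free iterates unchanged. Under bounded noise and exact averaging, it bounds the steady-state error on every trajectory, for every batch size (Theorem 4).

## 2 Related work

**Curvature-adaptive stochastic stepsizes.** Malitsky & Mishchenko (2020, Theorem 3) assume that every sample loss is strongly convex, and they scale the inverse curvature by a multiplier of at most $1/(2\kappa)$. Their guarantee for the same-batch estimate also requires interpolation. Aujol et al. (2025) remove the multiplier. They prove convergence with decaying stepsizes when the sample losses are strongly convex, or are strongly convex functions of a linear form in a finite sum. Kim et al. (2024) analyze a federated variant with bounded gradients and a multiplier that depends on the horizon. Ji & Lan (2026) obtain optimal convex rates with adaptive batch sizes and stepsizes that grow at most linearly. We keep the batch size fixed, retain geometric growth and allow flat samples. Like Anonymous (n.d.), we assume a uniform variance bound.

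Our Lyapunov functions adapt that of Malitsky & Mishchenko (2020), and Aujol et al. (2025) already give a noise-perturbed version of it. The new ingredient in our upper bound is a sharp tail estimate for the unbounded stepsizes.

**Heavy tails and negative results.** Gürbüzbalaban et al. (2021) and Hodgkinson & Mahoney (2021) derive power laws for SGD from multiplicative noise. In our examples the noise is uniformly bounded, so SGD with stepsize $1/L$ has bounded iterates, and the tails come from adaptation alone. Exponential growth stopped at an exponential time is a classical source of power laws (Reed & Hughes, 2002).

Reddi et al. (2018) use rare samples to defeat Adam, and Vaswani et al. (2022) show that a same-sample line search causes a persistent bias. Plakhov & Cruz (2005) find a convergence threshold for a capped multiplicative rule. The proof of Theorem 3 hides rare samples from the algorithm, a device also used in lower bounds for parameter-free optimization (Attia & Koren, 2024; Carmon & Hinder, 2024; Khaled & Jin, 2024). To our knowledge, the exponent $\alpha$ and the resulting threshold are new.

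**Notations:** $\|\cdot\|$ is the Euclidean norm, $[a]_+=\max\{a,0\}$, and $a/0=+\infty$ for $a>0$. Logarithms without a base are natural.

## 3 Problem formulation

A network of $m$ agents seeks the minimizer $x^*$ of
$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal P_i}[l(x,\xi)],\qquad x\in\mathbb R^n. \tag{1}$$
At iteration $t$, agent $i$ draws $|\mathcal B|$ samples, and $g_{i,t}(\cdot)$ denotes the average of their gradients. All samples are independent. The total batch size is $N=m|\mathcal B|$.

**Assumption 1.** *Each $f_i$ is $\mu$-strongly convex, and each $l(\cdot,\xi)$ is convex and $L$-smooth, where $\mu\le1\le L$ and $\kappa=L/\mu>1$. Moreover, $\mathbb E\|\nabla l(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$ for all $x$ and $i$.*

The condition $\mu\le1\le L$ only ensures that the default curvature value $1$, used below when two iterates coincide, lies in $[\mu,L]$. For tail estimates we also use the following condition.

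**Assumption 2.** *Almost surely, $\|\nabla l(x,\xi)-\nabla f_i(x)\|\le S$ for all $x$ and $i$.*

## 4 Algorithms

Let $W$ be a doubly stochastic mixing matrix and $M\ge1$ the number of consensus rounds. Algorithm 1 of Anonymous (n.d.) performs
$$\begin{aligned}
x_{i,t+1}&=\textstyle\sum_j (W^M)_{ij}\big(x_{j,t}-\eta_{j,t}y_{j,t}\big),\\
y_{i,t+1}&=\textstyle\sum_j (W^M)_{ij}\big(y_{j,t}+g_{j,t}(x_{j,t+1})-g_{j,t-1}(x_{j,t})\big),\\
\tilde y_{i,t}&=\textstyle\sum_j (W^M)_{ij}\big(\tilde y_{j,t-1}+g_{j,t}(x_{j,t})-g_{j,t-1}(x_{j,t-1})\big).
\end{aligned}\tag{2}$$
It starts from $y_{i,0}=g_{i,-1}(x_{i,0})=g_{i,0}(x_{i,0})$ and $\tilde y_{i,-1}=g_{i,-1}(x_{i,-1})=0$. Agent $i$ updates its stepsize by Rule A below, using the estimate $L_{i,t+1}=\|y_{i,t+1}-\tilde y_{i,t}\|/\|x_{i,t+1}-x_{i,t}\|$. Every curvature estimate in this paper is set to $1$ if its denominator vanishes.

By *exact averaging* we mean $W=\mathbf 1\mathbf 1^\top/m$ with a common $x_0$ and $\eta_0>0$. The tracking updates then telescope, and (2) becomes
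$$x_{t+1}=x_t-\eta_ty_t,\qquad y_t=G_t(x_t),\qquad L_t=\frac{\|G_t(x_t)-G_t(x_{t-1})\|}{\|x_t-x_{t-1}\|}. \tag{3}$$
Here $G_t=\frac1m\sum_i g_{i,t-1}$ for $t\ge1$, and $G_0=G_1$. Our results for (3) also hold if $G_0$ is a separate independent batch.

Write $\theta_t=\eta_t/\eta_{t-1}$. We study two rules.

**Rule A** (Anonymous, n.d.). With $\beta\in(1,1.36)$ and $r\in(0,1)$,
$$\eta_t=\min\Big\{\beta\eta_{t-1},\ \frac{0.7\sqrt r\,\eta_{t-1}}{\sqrt{[m(\eta_{t-1}L_t)^2-1]_+}}\Big\}.$$
We take $m\ge3$ unless stated otherwise.

**Rule B** (Malitsky & Mishchenko, 2020). With $\theta_0=1$,
$$\eta_t=\min\Big\{\sqrt{1+\theta_{t-1}}\,\eta_{t-1},\ \frac1{2L_t}\Big\}.$$
For this centralized rule we set $m=r=1$ and $\beta=(1+\sqrt5)/2$. The original initialization is $\theta_0=\infty$, which we discuss after Theorem 3.

For either rule, define
$$\alpha=\frac{N\log\frac{\kappa}{\kappa-1}}{\log\beta},\qquad H=\max\Big\{\eta_0,\frac{2}{\sqrt m\,\mu}\Big\},\qquad \gamma=1-\frac{\sqrt r}{750\sqrt m\,\kappa}. \tag{4}$$

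## 5 Convergence results

We begin with the upper bounds, which are proved in Appendix B.2.

**Theorem 1.** *Under Assumption 1, run (3) with Rule A and $m\ge3$, or with Rule B.*

*(a) If $\alpha>2$, then for all $t\ge0$,*
$$\mathbb E\|x_t-x^*\|^2\le C_0\gamma^t\Big(\|x_0-x^*\|^2+\frac{\sigma^2}N\Big)+C\,\frac{\alpha}{\alpha-2}\,\frac{\sqrt m\,\kappa}{\sqrt r}\Big(\frac H\mu+H^2\Big)\frac{\sigma^2}{N}.$$

*(b) If $\alpha<2$, then $\mathbb E\|x_t-x^*\|^2=\mathcal O(\beta^{(2-\alpha)t})$.*

*(c) If Assumption 2 also holds, then $\sup_t\mathbb P(\|x_t-x^*\|>u)\le C_1u^{-\alpha}$ for all $u>0$, whatever the value of $\alpha$.*

*Here $C$ is absolute, $C_0$ depends only on $\mu,L,N,m,r,\beta,\eta_0$, and $C_1$ depends in addition on $S$ and $\|x_0-x^*\|$.*

If $\eta_0\le2/(\sqrt m\mu)$, the last term in (a) is of order $\frac{\alpha}{\alpha-2}\frac{\kappa\sigma^2}{\sqrt r\mu^2N}$. The next theorem shows that the threshold in (a) and the exponents in (b) and (c) are sharp. Its proof is in Appendix B.3.

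**Theorem 2.** *Fix $\mu,L$ as in Assumption 1, a batch size, Rule A or B with its parameters and $\eta_0$, and any $S,\epsilon>0$. There is a distribution on six convex $L$-smooth losses on $\mathbb R$, shared by all agents, which has $f_i(x)=\mu x^2/2$, satisfies Assumption 2, and has the following properties.*

*(a) Run (3) from any $x_0$, with $m\ge3$ in the case of Rule A. Then $\limsup_t|x_t|=\infty$ almost surely, and*
$$\liminf_{t\to\infty}\mathbb P(|x_t|>u)\ge u^{-\alpha-\epsilon}\quad\text{for all sufficiently large }u.$$

*(b) For a suitable $x_0$ with $|x_0|\le S/L$,*
$$\mathbb E|x_t|^2\ge\beta^{(2-\alpha-\epsilon)t}\quad\text{for all sufficiently large }t.$$
*For Rule A, this also holds for every agent in (2), for all $m\ge1$, $W$ and $M$, when the agents share $x_0$ and $\eta_0$.*

The critical batch size for mean-square stability of (3) is therefore
$$N^*=\frac{2\log\beta}{\log\frac{\kappa}{\kappa-1}}.$$
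For large $\kappa$, this is about $0.52\kappa$ for Rule A with $\beta=1.3$, and about $0.96\kappa$ for Rule B. A larger batch makes more moments finite, but no batch size guarantees bounded oscillations.

Theorem 1 of Anonymous (n.d.) assumes only bounded variance and smooth, strongly convex $f_i$. Given any batch size, take $\mu=1$ and choose the sample smoothness $L$ so large that $\alpha<2$. Theorem 2(b) then shows that the claimed bound fails on $f_i(x)=x^2/2$, for every $M$. The proof in that paper treats the largest stepsize as a finite deterministic constant, which it need not be.

We next ask whether a different rule could do better. Consider $x_{t+1}=x_t-\eta_tG_t(x_t)$ with independent batches.

**Definition 1.** A rule is *curvature-based* if $\eta_t\ge0$ is a deterministic function of $t$, $x_0$, the values $G_s(x_k)$ for $s<t$ and $k\le t$, and the differences $G_t(x_k)-G_t(x_0)$ for $k\le t$. It *warms up at rate $\beta>1$* if, on the noise-free problem $\lambda x^2/2$ with $x_0=1$, it reaches $x_t\le1/2$ within $(1+o(1))\log_\beta(1/\lambda)$ iterations as $\lambda\to0$.

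This class allows unlimited memory, decay schedules and arbitrary use of past gradients. Rules A and B belong to it, and they warm up at their respective rates $\beta$ by Lemma 1(a),(c).

**Theorem 3.** *Consider a curvature-based rule that warms up at rate $\beta$, started at $x_0=1$. Fix $\mu,L$ as in Assumption 1, $N\ge1$ and $\epsilon>0$, and define $\alpha$ by (4). For every sufficiently large $u$, there are a time $t$ and a scalar problem satisfying Assumptions 1 and 2, with $f(x)=\mu x^2/2$ and $\sigma=S=2L$, such that*
$$\mathbb P(|x_t|>u)\ge u^{-\alpha-\epsilon}.$$
*In particular, if $\alpha<2$, the supremum of $\mathbb E|x_t|^2$ over these problems and times is infinite.*

The proof is in Appendix B.4. Together with Theorem 1(c), it shows that Rules A and B already have the best uniform tail exponent that their warm-up rates permit. With $\theta_0=\infty$, Rule B warms up in a bounded number of iterations, and hence at every rate. No batch size then gives a mean-square bound that is uniform over problems and times.

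The obstruction disappears if the stepsize can react to the current gradient itself. Replace $L_t$ in (3) by
$$L_t=\frac{\|y_t-y_{t-1}\|}{\|x_t-x_{t-1}\|}. \tag{5}$$
This estimate needs only one batch gradient per iteration, and it agrees with (3) in the absence of noise.

**Theorem 4.** *Let $f$ be $\mu$-strongly convex and $L$-smooth with $\mu\le1\le L$, and suppose that $\|y_t-\nabla f(x_t)\|\le S$ for all $t$. Run $x_{t+1}=x_t-\eta_ty_t$ with the estimate (5), using Rule A with $m\ge3$ or Rule B. Then every trajectory satisfies*
$$\limsup_{t\to\infty}\|x_t-x^*\|\le C(\sqrt\kappa+\sqrt m)\,\frac S\mu,$$
*where $C$ is an absolute constant.*

The proof is in Appendix B.5. On the example of Theorem 2, the same-batch estimate gives almost surely unbounded iterates, while the noisier estimate (5) gives bounded ones.

## 6 Conclusion

For the two same-batch rules studied here, under exact averaging and bounded noise, the worst-case steady-state error has tail exponent $\alpha$. Bounded variance guarantees a bounded mean-square error above the batch size $N^*$ and does not guarantee it below $N^*$. Improving the uniform exponent requires a slower warm-up or a rule outside Definition 1.

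Our upper bounds do not cover inexact averaging, or Rule A with $m\le2$. We also leave open mean-square stability at $\alpha=2$, the optimal dependence of the noise term on $\kappa$, and the behavior of (5) under bounded variance alone.

## References

Anonymous. Eliminating steady-state oscillations in distributed optimization and learning via adaptive stepsize. Manuscript under double-blind review, n.d.

A. Attia and T. Koren. How free is parameter-free stochastic optimization? arXiv:2402.03126, 2024.

J.-F. Aujol, J. Bigot, and C. Castera. Stochastic adaptive gradient descent without descent. arXiv:2509.14969, 2025.

Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898, 2024.

M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.

L. Hodgkinson and M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.

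Y. Ji and G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.

A. Khaled and C. Jin. Tuning-free stochastic optimization. arXiv:2402.07793, 2024.

J. L. Kim, M. T. Toghani, C. A. Uribe, and A. Kyrillidis. Adaptive federated learning with auto-tuned clients. *ICLR*, 2024.

Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. *ICML*, 2020. arXiv:1910.09529.

Y. Malitsky and K. Mishchenko. Adaptive proximal gradient method for convex optimization. *NeurIPS*, 2024.

A. Plakhov and P. Cruz. A stochastic approximation algorithm with multiplicative step size adaptation. arXiv:math/0503434, 2005.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

W. J. Reed and B. D. Hughes. From gene families and genera to incomes and internet file sizes: Why power laws are so common in nature. *Physical Review E*, 66:067103, 2002.

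S. Vaswani, B. Dubois-Taine, and R. Babanezhad. Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. *ICML*, 2022.

# Appendix

## A Notations

We write
$$d_t=x_t-x_{t-1},\qquad R_t=\|x_t-x^*\|,\qquad P_t=\eta_t\big(f(x_t)-f(x^*)\big),\qquad e_t=y_t-\nabla f(x_t),$$
and $c_1=\sqrt r/(2\sqrt m)$. Let $\mathcal F_t$ be generated by the samples in $G_0,\dots,G_{t-1}$. Then $x_t$ and $\eta_{t-1}$ are $\mathcal F_t$-measurable, and $G_t$ is independent of $\mathcal F_t$ for $t\ge2$.

A *growth update* is an update in which the first entry attains the minimum in Rule A or B. It never decreases the stepsize. Every update with $L_t=0$ is a growth update.

## B Proofs

### B.1 Technical lemmas

**Lemma 1.** *For both rules and any nonnegative estimates $L_t$:*

*(a) $\theta_t\le\beta$ and $\eta_tL_t\le\min\{0.9,\,2/\sqrt m\}$.*

*(b) Any $k$ consecutive growth updates multiply the stepsize by at least $\beta^k/4$.*

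*(c) If all $L_t\le\Lambda$, then $\eta_t\ge\min\{\max\{1,\beta^t/4\}\,\eta_0,\ c_1/\Lambda\}$.*

*(d) If $\eta_{t-1}L_t\le1$, then $\theta_t\ge c_1$. If $\eta_{t-1}L_t\le1/(2\sqrt m)$, then $\theta_t\ge1$.*

*For Rule A, only the bound $0.9$ uses $m\ge3$.*

*Proof.* Squaring the second entry of Rule A gives
$$m(\eta_tL_t)^2\le\theta_t^2+0.49. \tag{6}$$
This also holds when the positive part in the rule vanishes, and it implies (a). For Rule B, (a) follows from $\eta_tL_t\le1/2$ and induction with $\beta^2=1+\beta$.

Part (b) is immediate for Rule A. For Rule B, a growth update gives
$$\beta-\theta_t=\frac{\beta-\theta_{t-1}}{\beta+\theta_t}\le\frac{\beta-\theta_{t-1}}2.$$
The $j$th ratio in a string of growth updates is therefore at least $\beta(1-2^{-j})$, and $\prod_{j\ge1}(1-2^{-j})>1/4$.

In both rules the second entry is at least $c_1/L_t$. Thus, from the first update that is not a growth update onward, the stepsize is at least $c_1/\Lambda$. Before that update, (b) applies. This proves (c). Part (d) follows by substitution into the rules. □

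Define
$$V_{t+1}=\begin{cases}R_{t+1}^2+2.9\|d_{t+1}\|^2+7.5P_t&\text{for Rule A},\\[2pt] R_{t+1}^2+\|d_{t+1}\|^2+\big(2+2\theta_t+\frac1{2\kappa}\big)P_t&\text{for Rule B}.\end{cases}$$
The next lemma is deterministic, so it allows any dependence between stepsizes and noise.

**Lemma 2.** *Let $f$ be $\mu$-strongly convex and $L$-smooth, and let $t\ge1$. Suppose that*
$$\|e_t\|+\|e_{t-1}\|\le E,\qquad\|y_t-y_{t-1}\|\le L_t\|d_t\|+E.$$
*Then, for Rule A with $m\ge3$ and for Rule B,*
$$V_{t+1}\le\Big(1-\frac{\min\{\mu\eta_t,1/\kappa\}}{375}\Big)V_t+\Big(\frac{2\eta_t}\mu+10^4\eta_t^2\Big)E^2 .$$

*Proof.* Write $\eta=\eta_t$, $\theta=\theta_t$, $d=d_t$, $d_+=d_{t+1}$ and $p=\eta(y_t-y_{t-1})$. The update, the hypotheses and the monotonicity of $\nabla f$ give
$$d_+=\theta d-p,\qquad\|p\|\le\eta L_t\|d\|+\eta E,\qquad\langle p,d\rangle\ge-\eta E\|d\|. \tag{7}$$
Multiplying $f(x_{t-1})\ge f(x_t)-\langle\nabla f(x_t),d\rangle$ by $\eta$ gives
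$$P_t\le\theta P_{t-1}-\langle d_+,d\rangle+\eta E\|d\|. \tag{8}$$
Expanding $R_{t+1}^2$, and using strong convexity together with $2\eta ER_t\le\mu\eta R_t^2/2+2\eta E^2/\mu$, gives
$$R_{t+1}^2\le(1-\mu\eta/2)R_t^2-2P_t+\|d_+\|^2+2\eta E^2/\mu. \tag{9}$$

*Rule A.* By (8), (9) and $5.5\theta\le7.48$,
$$V_{t+1}\le(1-\mu\eta/2)R_t^2+7.48P_{t-1}+D+5.5\eta E\|d\|+2\eta E^2/\mu,$$
where
$$D=3.9\|d_+\|^2-5.5\langle d_+,d\rangle=(3.9\theta^2-5.5\theta)\|d\|^2+3.9\|p\|^2+(5.5-7.8\theta)\langle p,d\rangle.$$
By (6), $\eta L_t\le\nu:=\sqrt{(\theta^2+0.49)/3}<1$. Since $|5.5-7.8\theta|\le5.5$, (7) yields
$$D\le Q\|d\|^2+13.3\eta E\|d\|+3.9\eta^2E^2,$$
$$Q=5.2\theta^2-5.5\theta+0.637+[5.5-7.8\theta]_+\nu.$$
We claim that $Q\le2.87$. If $\theta\le5.5/7.8$, then $5.2\theta^2-5.5\theta\le0$ and
$$(5.5-7.8\theta)\nu\le\frac{(5.5-7.8\theta)(\theta+0.7)}{\sqrt3}=\frac{3.85+0.04\theta-7.8\theta^2}{\sqrt3}\le2.23.$$
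Otherwise $Q=5.2\theta^2-5.5\theta+0.637$. This convex quadratic is below $2.78$ at both $\theta=0$ and $\theta=1.36$, which proves the claim.

Using $18.8\eta E\|d\|\le0.01\|d\|^2+8836\eta^2E^2$, we obtain
$$V_{t+1}\le(1-\mu\eta/2)R_t^2+2.88\|d\|^2+7.48P_{t-1}+(2\eta/\mu+10^4\eta^2)E^2.$$
The result follows because $2.88/2.9<7.48/7.5=1-1/375$.

*Rule B.* Smoothness gives $P_t/(2\kappa)\le\mu\eta R_t^2/4$. Hence (8) and (9) give
$$V_{t+1}\le(1-\mu\eta/4)R_t^2+2\theta^2P_{t-1}+2\|d_+\|^2-2\theta\langle d_+,d\rangle+2\theta\eta E\|d\|+2\eta E^2/\mu.$$
By (7) and $\eta L_t\le1/2$,
$$2\|d_+\|^2-2\theta\langle d_+,d\rangle=2\|p\|^2-2\theta\langle p,d\rangle\le\tfrac12\|d\|^2+(2+2\theta)\eta E\|d\|+2\eta^2E^2.$$
We also have $\theta^2\le1+\theta_{t-1}$ and $(2+4\theta)\eta E\|d\|\le\frac14\|d\|^2+73\eta^2E^2$. Therefore
$$V_{t+1}\le(1-\mu\eta/4)R_t^2+\tfrac34\|d\|^2+(2+2\theta_{t-1})P_{t-1}+(2\eta/\mu+75\eta^2)E^2.$$
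The coefficient of $P_{t-1}$ in $V_t$ is less than $6$, and it has decreased by $1/(2\kappa)$. It has thus been multiplied by at most $1-1/(12\kappa)$, which completes the proof. □

**Lemma 3.** *Under Assumption 1, the stepsizes in (3) satisfy*
$$\mathbb P(\eta_t>u)\le(30H/u)^\alpha\qquad\text{for all }t\ge0\text{ and }u>0.$$

*Proof.* Put $q=1/\kappa$ and $\ell=-\log(1-q)\ge q$, so that $N\ell=\alpha\log\beta$. We first show that
$$\mathbb P(L_s\le v\mu\mid\mathcal F_s)\le\beta^{-\alpha(1-2\sqrt v)}\qquad(s\ge2,\ 0<v<1). \tag{10}$$
If $d_s=0$, then $L_s=1\ge\mu$ and the probability is zero. Otherwise, for the samples $\xi_1,\dots,\xi_N$ in $G_s$, set
$$X_j=\frac{\langle\nabla l(x_s,\xi_j)-\nabla l(x_{s-1},\xi_j),\,d_s\rangle}{L\|d_s\|^2}.$$
Given $\mathcal F_s$, these variables are independent, lie in $[0,1]$, and have means at least $q$. By Cauchy–Schwarz, $L_s\ge\frac LN\sum_jX_j$. For $z>0$, Chernoff's bound gives
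$$\mathbb P(L_s\le v\mu\mid\mathcal F_s)\le e^{zNqv}(1-q+qe^{-z})^N.$$
Choose $e^{-z}=v(1-q)$. The logarithm of the right-hand side becomes
$$N\big[qv(\ell+\log\tfrac1v)-\ell+\log(1+qv)\big]\le-N\ell\big[1-v(2+\log\tfrac1v)\big].$$
Since $\log(1/v)\le2(v^{-1/2}-1)$, this proves (10).

We may assume that $30H<u<\beta^t\eta_0$, since the lemma is trivial otherwise. Put $v=H/u$. Then $v\beta^{t-1}>1/2$, so every integer $k\ge0$ with $v\beta^k<1/4$ satisfies $k\le t-2$.

If $\eta_t>u$, then for each such $k$, Lemma 1(a) gives $\eta_{t-k}>\beta^{-k}u$ and hence $L_{t-k}\le\mu v\beta^k$. Successive conditioning in (10), followed by comparison of a decreasing sum with an integral, yields
$$\begin{aligned}\log\mathbb P(\eta_t>u)&\le-\alpha\log\beta\sum_{k\ge0}\big[1-2\sqrt{v\beta^k}\big]_+\\&\le-\alpha\int_0^\infty\big[1-2\sqrt v\,e^{z/2}\big]_+\,dz\ \le\ -\alpha\Big(\log\frac1{4v}-2\Big).\end{aligned}$$
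The lemma follows from $4e^2<30$. □

The last lemma constructs a loss on which the stepsize grows at essentially its maximal rate forever. For $0<a_0\le\mu/100$, put
$$z_j=(3/4)^j,\qquad a_j=a_0\,1000^{-j^2}.$$
Let $h$ be the odd function with $h(x)=a_0$ for $x\ge1$ and
$$h(x)=\min\{a_j,\ a_{j+1}+\mu(x-z_{j+1})\}\qquad\text{for }x\in(z_{j+1},z_j]. \tag{11}$$
We call $(z_{j+1},z_j]$ *cell $j$*. The part of it where $h=a_j$ is its *plateau*, and the rest is its *ramp*. Since $a_j\le a_0z_j$, the ramp lies in $(0.75z_j,0.76z_j)$. The function $h$ is nondecreasing and $\mu$-Lipschitz.

**Lemma 4.** *Use Rule A with any $m\ge1$, or Rule B. Let $a_0$ be sufficiently small in terms of $\mu,H,\beta,c_1$. Suppose that $x_s\in[0.79,1]$, $\eta_s\le2H$, and $G_t=h$ on $[-1,1]$ for all $t\ge s$. Then $x_t\in(0,1]$ for all $t\ge s$, and*
$$\eta_{s+k}\ge\eta_s\,\beta^{\,k-C_2\sqrt k}\qquad(k\ge1),$$
*where $C_2$ does not depend on $s$ or on the state at time $s$.*

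*Proof.* We show by induction that the run enters each cell $j$ at a point of $[0.79z_j,z_j]$, and that its first step from that point has length at most $z_j/1000$. This holds for $j=0$ if $2Ha_0\le10^{-3}$. Assume it for $j$.

While the iterates are positive they decrease, so the step lengths $w_t=\eta_th(x_t)$ satisfy $w_{t+1}\le\beta w_t$. Equivalently,
$$w_{t+1}-w_t\le(\beta-1)(x_t-x_{t+1}).$$
Summing, and using $\beta-1\le0.62$, shows that every step from cell $j$ has length at most $(0.001+0.62/4)z_j=0.156z_j$. The first iterate below the cell is therefore at least $0.594z_j>0.79z_{j+1}$.

An update between two points of the plateau has $L_t=0$, so the run eventually leaves the plateau. Let $\bar\eta$ be the stepsize at its last plateau point. The steps taken from the plateau cover at least $0.03z_j$. By Lemma 1(b), their total length is at most $4\bar\eta a_j\beta/(\beta-1)$. Thus
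$$c_2\frac{z_j}{a_j}\le\bar\eta\le0.156\frac{z_j}{a_j},\qquad c_2=\frac{0.03(\beta-1)}{4\beta}. \tag{12}$$

Every update between positive iterates has $\eta_{t-1}L_t=1-h(x_t)/h(x_{t-1})\le1$, and hence $\theta_t\ge c_1$ by Lemma 1(d). If the run lands on the ramp, its stepsize there is at least $c_1c_2/a_0$. This is at least $1/\mu$ for small $a_0$. Because $h(x)>\mu(x-z_{j+1})$ on the ramp, the next step leaves the cell.

The run therefore enters cell $j+1$ with stepsize at most $\beta^2\bar\eta\le z_{j+1}/a_j$. Its first step there has length at most $z_{j+1}a_{j+1}/a_j\le z_{j+1}/1000$. This completes the induction.

If the last plateau point of cell $j$ is reached by time $s+k$, then (12) gives $c_2z_j/a_j\le2H\beta^k$, so $j=\mathcal O(\sqrt k)$. Each cell contributes one string of growth updates and at most two further updates. By Lemma 1(b),(d),
$$\eta_{s+k}\ge\eta_s\beta^k\Big(\frac{c_1^2}{4\beta^2}\Big)^{\mathcal O(\sqrt k)}.\qquad\square$$

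### B.2 Proof of Theorem 1

Put $e_t'=G_t(x_{t-1})-\nabla f(x_{t-1})$. Since
$$y_t-y_{t-1}=G_t(x_t)-G_t(x_{t-1})+e'_t-e_{t-1},$$
Lemma 2 applies with $E_t=\|e_t\|+\|e'_t\|+\|e_{t-1}\|$.

All estimates satisfy $L_t\le L$. By Lemma 1(c), there is a deterministic $t_0\ge3$ such that $\eta_t\ge c_1/L$ for $t\ge t_0$. Consequently,
$$V_{t+1}\le\gamma V_t+(2\eta_t/\mu+10^4\eta_t^2)E_t^2\qquad(t\ge t_0). \tag{13}$$

For the first $t_0$ iterations we use
$$\eta_t\le\beta^t\eta_0,\qquad\|y_t\|\le LR_t+\|G_t(x^*)\|,\qquad\mathbb E\|G_t(x^*)\|^2\le\sigma^2/N.$$
These bound $\mathbb EV_t$, for $1\le t\le t_0$, by a constant multiple of $R_0^2+\sigma^2/N$. Under Assumption 2, they bound these $V_t$ deterministically.

For $t\ge3$, we have $\mathbb E[E_t^2\mid\mathcal F_{t-1}]\le9\sigma^2/N$. Moreover, $\eta_t\le\beta^2\eta_{t-2}$, and $\eta_{t-2}$ is $\mathcal F_{t-1}$-measurable. Taking expectations in (13) gives, with an absolute constant $C'$,
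$$\mathbb EV_{t+1}\le\gamma\,\mathbb EV_t+C'\Big(\frac{\mathbb E\eta_{t-2}}\mu+\mathbb E\eta_{t-2}^2\Big)\frac{\sigma^2}N. \tag{14}$$

(a) If $\alpha>2$, integrating Lemma 3 gives $\mathbb E\eta_t\le60H$ and $\mathbb E\eta_t^2\le(30H)^2\alpha/(\alpha-2)$. Iterating (14) and using $R_t^2\le V_t$ proves the claim.

(b) If $\alpha<2$, then
$$\mathbb E\eta_t^2\le\int_0^{\beta^t\eta_0}2u\,(30H/u)^\alpha\,du=\mathcal O(\beta^{(2-\alpha)t}).$$
Since $\mathbb E\eta_t\le1+\mathbb E\eta_t^2$, the claim again follows from (14).

(c) Now $E_t\le3S$, so (13) gives a constant $C''$ such that
$$V_t\le C''\Big(1+\sum_{s<t}\gamma^{t-s}\eta_s^2\Big)\qquad\text{for all }t\ge1.$$
By Lemma 3, the bounds $\eta_s\le u\gamma^{-(t-s)/4}$ hold for all $s<t$ outside an event of probability at most
$$\sum_{k\ge1}\big(30H\gamma^{k/4}/u\big)^\alpha=\mathcal O(u^{-\alpha}).$$
When they hold, $R_t^2\le V_t=\mathcal O(1+u^2)$, uniformly in $t$. Rescaling $u$ proves (c). □

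### B.3 Proof of Theorem 2

**The distribution.** Choose $\delta\in(0,1)$ such that
$$\big[(1-1/\kappa)(1-\delta)\big]^N=\beta^{-\alpha-\epsilon/2}. \tag{15}$$
A sample is a pair of independent variables $Z\in\{0,1\}$ and $Y\in\{-1,0,1\}$, where $\mathbb P(Z=1)=1/\kappa$ and $\mathbb P(Y=1)=\mathbb P(Y=-1)=\delta/2$. Let $\pi$ be the projection onto $[-1,1]$. Define the losses by $l(0;Z,Y)=0$ and
$$l'(x;Z,Y)=\mu x+(\kappa Z-1)\big(\mu\pi(x)-h(x)\big)+bY. \tag{16}$$
Here $h$ is the function from Lemma 4, and $b=7L/8-(\kappa-1)a_0\in[L/2,L]$.

The function $\mu\pi-h$ has slopes in $[0,\mu]$ and absolute value at most $\mu$. Thus $l'$ has slopes in $[0,\mu]$ when $Z=0$, and in $[\mu,L]$ when $Z=1$. Its mean is $\mu x$, from which it differs by at most $2L$.

Replacing $l'(x)$ by $\rho\,l'(x/\rho)$ and $x_0$ by $\rho x_0$ multiplies the noise and all iterates by $\rho$, and leaves the stepsizes unchanged. We can take $\rho=S/(2L)$, and the slack $\epsilon/2$ in the exponents below absorbs this factor. It therefore suffices to analyze (16).

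We use three kinds of batches, each consisting of $N$ identical samples.

- A *flat batch* has $(Z,Y)=(0,0)$. Its gradient is $h$ on $[-1,1]$, and its probability is (15).
- A *tilted batch* has $(Z,Y)=(0,1)$. Its gradient is that of a flat batch plus $b$, so it produces the same stepsize as a flat batch. If it occurs when $x_t\in(0,1]$, then
$$x_{t+1}\le1-\eta_tL/2. \tag{17}$$
- A *reset batch* has $(Z,Y)=(1,-1)$. Its loss $\psi$ is $\mu$-strongly convex and $L$-smooth, and is minimized at $7/8$ by the choice of $b$.

**Proof of (b).** Start at $x_0=7/8$. For $t\ge2$, consider the event that $G_0,\dots,G_{t-1}$ are flat and $G_t$ is tilted. Its probability is at least $c\beta^{-(\alpha+\epsilon/2)t}$ for a constant $c>0$. By Lemma 4 and (17),
$$\mathbb E|x_{t+1}|^2\ge c\beta^{-(\alpha+\epsilon/2)t}\Big[\tfrac12L\eta_0\beta^{t-C_2\sqrt t}-1\Big]_+^2=\beta^{(2-\alpha-\epsilon/2-o(1))t}.$$
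On this event, all agents draw identical losses. Since $W\mathbf 1=\mathbf 1$, induction in (2) shows that they hold identical variables and follow (3) up to time $t+1$. The bound therefore holds for every $W$, $M$ and $m\ge1$.

**Proof of (a).** Let $A_s(K)$ be the $\mathcal F_s$-measurable event $\{|x_s|+\eta_{s-1}\le K\}$. Theorem 1(c) and Lemma 3 give
$$\inf_{s\ge2}\mathbb P(A_s(K))\to1\quad\text{as }K\to\infty. \tag{18}$$
By Lemma 1(c), every stepsize is at least $\underline\eta=\min\{\eta_0,c_1/L\}$.

Suppose that $A_s(K)$ occurs and that $G_s,\dots,G_{s+J-1}$ are reset batches. Apply Lemma 2 to $\psi$, with $E=0$, at times $s+1,\dots,s+J-1$. The initial Lyapunov value is bounded in terms of $K$. Each step contracts it by a fixed factor, because $\eta_t\ge\underline\eta$. Hence some deterministic $J=J(K)$ guarantees $x_{s+J}\in[0.79,1]$. Also $L_{s+J-1}\ge\mu$, so Lemma 1(a) gives $\eta_{s+J}\le2H$.

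Let the next $k$ batches be flat and the one after them tilted. Lemma 4 and (17) give
$$|x_{s+J+k+1}|\ge\tfrac12L\underline\eta\,\beta^{k-C_2\sqrt k}-1.$$
This exceeds $u$ for a deterministic $k=k(u)=(1+o(1))\log_\beta u$. Thus, on $A_s(K)$ and for every $s\ge2$,
$$\mathbb P\big(|x_{s+J+k+1}|>u\mid\mathcal F_s\big)\ge c(K)\beta^{-(\alpha+\epsilon/2)k}=u^{-\alpha-\epsilon/2-o(1)}, \tag{19}$$
where $c(K)>0$. Fix $K$ such that the infimum in (18) is at least $1/2$, and take $s=t-J-k-1$. This proves the tail bound.

For the almost sure statement, fix $K$ and $u$, and let $U=\{\sup_t|x_t|>u\}$. By Lévy's zero–one law, $\mathbb P(U\mid\mathcal F_s)\to\mathbf 1_U$ almost surely. By (19), $U$ therefore occurs almost surely on the event that $A_s(K)$ occurs infinitely often. That event has probability at least $\inf_s\mathbb P(A_s(K))$, so (18) gives $\mathbb P(U)=1$. Letting $u\to\infty$ through the integers completes the proof. □

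### B.4 Proof of Theorem 3

Use (15) and (16) with $h=\lambda\pi$ and $b=L$, where $0<\lambda<\mu$. The verification in Appendix B.3 again gives convex $L$-smooth losses, with mean $\mu x^2/2$ and noise at most $2L$. A flat batch now has gradient $\lambda x$ on $[-1,1]$.

Run the rule on the noise-free problem $\lambda x^2/2$, and let $T$ be the first time at which $x_T\le1/2$. The earlier iterates lie in $(1/2,1]$, and $\sum_{t<T}\lambda\eta_tx_t\ge1/2$. Hence some $t<T$ has
$$\eta_t\ge\frac1{2\lambda T}.$$

On the stochastic problem, consider the event that $G_0,\dots,G_{t-1}$ are flat and $G_t$ is tilted. Its probability is at least $c\beta^{-(\alpha+\epsilon/2)T}$, where $c>0$ does not depend on $\lambda$. On this event, all the inputs allowed by Definition 1 agree with those of the noise-free run through time $t$. The rule therefore chooses the same $\eta_t$, and
$$x_{t+1}\le1-\frac L{2\lambda T}.$$

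Take $\lambda=1/(u\log^2u)$. The warm-up assumption gives $T\le(1+o(1))\log_\beta u$. For large $u$, we thus have $|x_{t+1}|>u$ with probability at least $u^{-\alpha-\epsilon}$.

It follows that $\mathbb E|x_{t+1}|^2\ge u^{2-\alpha-\epsilon}$. If $\alpha<2$, choosing $\epsilon<2-\alpha$ proves the last assertion. □

### B.5 Proof of Theorem 4

With the estimate (5), Lemma 2 applies with $E=2S$. Call an index $t\ge1$ *large* if $\eta_t>2/\mu$. At every other index $t\ge1$, Lemma 2 gives
$$V_{t+1}\le(1-\omega_t)V_t+\omega_t\,C'\kappa S^2/\mu^2,\qquad\omega_t=\frac{\mu\eta_t}{750\kappa}\in(0,1), \tag{20}$$
where $C'$ is absolute. We distinguish three cases.

*Case 1: some index is large.* Let $t$ be any large index. Lemma 1(a) gives $L_t<\mu/2$, so $d_t\ne0$. Strong convexity gives $\mu\|d_t\|\le L_t\|d_t\|+2S$, whence $\|d_t\|\le4S/\mu$. Next,
$$\|d_{t+1}\|\le(\theta_t+\eta_tL_t)\|d_t\|\le12S/\mu,\qquad\|y_t\|=\|d_{t+1}\|/\eta_t\le6S.$$
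Therefore $R_t\le7S/\mu$ and $R_{t+1}\le19S/\mu$.

If $t+1$ is not large, then (7) and smoothness give
$$\|d_{t+2}\|\le3\|d_{t+1}\|+2S\eta_{t+1}\le40S/\mu,\qquad P_{t+1}\le\kappa R_{t+1}^2.$$
Hence $V_{t+2}\le C''\kappa S^2/\mu^2$ for an absolute constant $C''\ge C'$. By (20), this bound persists up to the next large index, where the argument starts again. So $R_t=\mathcal O(\sqrt\kappa\,S/\mu)$ from the first large index onward.

*Case 2: no index is large and $\sum_t\eta_t=\infty$.* Then $\sum_t\omega_t=\infty$, and (20) gives $\limsup_tV_t\le C'\kappa S^2/\mu^2$.

*Case 3: no index is large and $\sum_t\eta_t<\infty$.* By (20), the iterates are bounded, and hence so are the $y_t$. Thus $x_t$ converges to some $\bar x$. Suppose that $\|\nabla f(\bar x)\|>(4\sqrt m+1)S$. Then $y_t\ne0$ eventually, and
$$\limsup_t\eta_{t-1}L_t=\limsup_t\frac{\|y_t-y_{t-1}\|}{\|y_{t-1}\|}\le\frac{2S}{\|\nabla f(\bar x)\|-S}<\frac1{2\sqrt m}.$$
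By Lemma 1(d), the positive stepsizes are eventually nondecreasing, which contradicts their summability. Therefore $\|\bar x-x^*\|\le(4\sqrt m+1)S/\mu$. □
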